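# Caching with Sequential Requests: The Price of Instantaneous Decoding for Linear Codes in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server holds $m$ files and serves $n$ users over a shared link. Each user has a cache of $M$ files and requests $L$ files. Earlier work on this problem lets the server see all requests before it transmits. We ask what is lost when the requests arrive one per round and each must be decoded before the next is made, with users keeping what they have received. For every $n$, we give a linear scheme with total worst-case rate $m\psi(M)$, where $\psi$ is the lower convex envelope of $1-(M/(M+1))^L$. We prove that, as $n\to\infty$, no linear code has rate below $(m-M)\psi(M)$. For fixed $L$ and $M$, a large library and sufficiently many users, the optimal linear rate is therefore asymptotic to $m\psi(M)$, against $mL/(M+L)$ when the requests are known in advance. The supremum of the ratio is $(e+1)^2/(4e)\approx1.27$. In the same regime, an information theoretic converse shows that the scheme is within a factor of $2$ of optimal among all codes, and that no code avoids a loss when $0<M<L-1$.

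## I. Introduction

Much of the load on a wireless downlink comes from repeated requests for a limited set of videos. Storing part of this content near the users reduces the load, and coding lets one transmission serve users who want different files. A cache is typically filled once and then used for several requests, which need not arrive together.

In [2], Maddah-Ali and Niesen introduced the shared-link caching network with one request per user. Yu, Maddah-Ali and Avestimehr found its optimal rate under uncoded placement [3] and showed that this rate is within a factor of $2.00884$ of the unrestricted optimum [4]. Coded placement does better for small caches [5]–[7]. In particular, for $n\ge m$ and $g=1,\dots,m$, Gómez-Vilardebó [6] achieves rate $m-\frac{m(m+1)}{n(g+1)}$ at $M=\frac{m}{ng}$. This equals $(m-M)/(M+1)$ when $n=m$, but the range of cache sizes covered shrinks to zero as $n$ grows.

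In [1], Ji, Tulino, Llorca and Caire let each user request $L$ files. They proposed a delivery based on the local chromatic number and bounded its gap to the optimum by a factor of $18$. The gap for this problem was later reduced to $11$ [8] and to $4$ [9]. Better deliveries for overlapping requests appear in [10], [11], and the converse of [4] is extended to $L$ requests in [12]. In all of these works the server knows every request before it transmits.

The closing discussion of [1] contrasts two ways of operating. Repeating a single-request code $L$ times, the *direct scheme*, lets users decode instantaneously. The gain over that scheme is attributed to coding across all $L$ requests at once. However, the closed-form rate guarantee of [1] can also be met with instantaneous decoding (see Section IV). This leaves open whether instantaneous decoding costs anything, and if so how much.

In this work, we study that question by revealing the requests in rounds. To our knowledge it has not been considered before. Online coded caching [13] concerns cache updates for a changing library, and [14], [15] concern requests with different arrival times and deadlines. Repeated use of a cache motivates [16], where the objective is privacy.

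We make three contributions. First, we give a scheme with coded caches and uncoded transmissions. A round with $\ell$ requests per user multiplies the unsent part of the library by $M/(M+\ell)$, whatever the number of users. Second, we prove that as $n\to\infty$ this scheme, with memory sharing, is optimal among linear codes up to a factor $1-M/m$. This holds for every division of the requests into rounds, and caches may be coded across files. Third, for large libraries and many users, we prove a weaker converse for arbitrary codes. It still separates sequential from simultaneous requests when $0<M<L-1$.

## II. Network Model and Problem Formulation

The library $W=(W_1,\dots,W_m)$ consists of independent files, each uniform on $\mathbb F^B$ for a finite field $\mathbb F$. For a set $D$ of files, write $W_D=(W_f:f\in D)$. All $n$ users receive every transmission without error.

A *schedule* is a list $\mathbf L=(L_1,\dots,L_b)$ of positive integers with sum $L\le m$. It is known when the code is designed.

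**Definition 1 (Caching Phase).** Before any request is made, user $u$ stores a function $Z_u$ of the library, consisting of at most $MB$ symbols, where $0\le M\le m$. ◊

**Definition 2 (Delivery Phase).** In round $i=1,\dots,b$, each user $u$ announces a set $D_{u,i}$ of $L_i$ files that it has not requested before. The server then sends a codeword $X_i$, a function of the library. This function and its length may depend on the requests of rounds $1,\dots,i$, but not on later ones. User $u$ must recover $W_{D_{u,i}}$ from $Z_u$, from $X^i=(X_1,\dots,X_i)$ and from the requests made so far. ◊

The *batch* schedule $(L)$ is the problem of [1]. The *sequential* schedule $(1,\dots,1)$ demands instantaneous decoding. As in [1], a decoder may use everything sent during the delivery phase, and this is not charged to its cache.

The rate of a code is the total length of $X^b$ divided by $B$, maximized over the requests. Let $R^*(M,\mathbf L)$ be the infimum of the rates attainable with worst-case error probability tending to zero as $B\to\infty$.

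A code is *linear* if every $Z_u$, and every $X_i$ for fixed requests, is a linear function of $W$. Let $R^{\rm lin}(M,\mathbf L)$ be the same infimum over linear codes on any finite field. It is nondecreasing in $n$, since one can fix the requests of an extra user. We denote its limit as $n\to\infty$ by $R^{\rm lin}_\infty(M,\mathbf L)$.

The results are expressed through the functions

$$
\pi(x)=\prod_{i=1}^b\frac{x}{x+L_i},\qquad
\psi(M)=1-M\sup_{x>M}\frac{\pi(x)}{x}. \tag{1}
$$

We write $\psi_{\rm seq}$ and $\psi_{\rm batch}$ for the two extreme schedules. The theorems of Section V are proved in the appendices.

## III. Achievable Scheme

As in [5], [6], users cache sums of packets from different files, and the server sends packets that unlock these sums. We label packets by vectors and select them by a sum of coordinates, a device used for placement delivery arrays [17] and private information retrieval [18].

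For an integer $g$, let $\Omega=\mathbb Z_g^{\,n\times m}$. A label $\omega\in\Omega$ has one coordinate $\omega_{u,f}$ for each user and each file. Every file is split into equal packets $W_f(\omega)$, $\omega\in\Omega$. The requests of round $i$ define

$$
\sigma_i(\omega)=\sum_{u}\sum_{f\in D_{u,i}}\omega_{u,f}\in\mathbb Z_g .
$$

No user repeats a request, so $\sigma_1,\dots,\sigma_b$ involve disjoint sets of coordinates. They are therefore independent and uniform when $\omega$ is uniform.

**Example 1.** Take the sequential schedule, an integer $M\ge1$ and $g=M+1$. Let $e_{u,f}$ denote the unit vectors of $\Omega$. User $u$ caches

$$
\bigoplus_{f=1}^m W_f(\omega+a\,e_{u,f}),\qquad \omega\in\Omega,\quad a\in\mathbb Z_g\setminus\{0\},
$$

which occupies $M$ files. In round $i$, the server sends all packets with $\sigma_i=0$ that it has not sent already.

Consider a cached sum with $\sigma_i(\omega)=0$. If user $u$ does not request $f$ in this round, then $\sigma_i(\omega+ae_{u,f})=0$, so that term is known. The one remaining term is a packet of the requested file with $\sigma_i=a$, and every such packet arises in this way. Hence the user decodes. After $L$ rounds, a fraction $(M/(M+1))^L$ of the library is still unsent. ◊

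We now treat any schedule and any rational cache size $x>0$.

*1) Parameters.* Choose $g$ so that each $g_i=gL_i/(x+L_i)$ is an integer. Choose the packet length $\beta$ so that $\gamma=x\beta$ is an integer multiple of every $L_i$. Then

$$
\gamma g_i=L_i\beta(g-g_i). \tag{2}
$$

*2) Caching.* For each file $f$, take a matrix $A^f$ made of blocks $A^f_{a,a'}\in\mathbb F^{\gamma\times\beta}$, indexed by $a,a'\in\mathbb Z_g$. Let $\omega^{u,f\to a}$ be $\omega$ with coordinate $(u,f)$ replaced by $a$. User $u$ stores

$$
Z_u(\omega)=\sum_{f=1}^m\sum_{a\in\mathbb Z_g}A^f_{\omega_{u,f},\,a}\,W_f(\omega^{u,f\to a}),\qquad\omega\in\Omega .
$$

This takes $\gamma|\Omega|=xB$ symbols.

*3) Delivery.* Let $\Omega_i=\{\omega:\sigma_i(\omega)\in\{0,\dots,g_i-1\}\}$. In round $i$, the server sends the packets of all files with labels in $\Omega_i\setminus(\Omega_1\cup\dots\cup\Omega_{i-1})$. The fraction never sent is $\prod_i(1-g_i/g)=\pi(x)$.

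*4) Decoding.* In round $i$, user $u$ uses the symbols $Z_u(\omega)$ with $\omega\in\Omega_i$. For $f\notin D_{u,i}$, changing coordinate $(u,f)$ keeps the label in $\Omega_i$, so all terms of file $f$ can be subtracted. What remains is a linear system in the packets $W_f(\omega')$ with $f\in D_{u,i}$ and $\omega'\notin\Omega_i$. By (2), this system is square.

Its determinant is a polynomial in the entries of the matrices $A^f$. To see that the polynomial is nonzero, divide the $\gamma$ rows of a block into $L_i$ equal groups, one for each $f\in D_{u,i}$. Set the rows of $A^f$ outside its group to zero, and let the remaining $(g\gamma/L_i)\times g\beta$ matrix be a Cauchy matrix.

The system now splits into one system for each $f\in D_{u,i}$ and each line $\{\omega^{u,f\to a}:a\in\mathbb Z_g\}$. On such a line $\sigma_i$ takes each value once. Thus there are $g_i\gamma/L_i$ equations in equally many unknowns, $(g-g_i)\beta$. Their matrix is a square submatrix of a Cauchy matrix, so it is invertible.

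There are finitely many users, rounds and request patterns. Over a large enough field of characteristic two, a single choice of the $A^f$ therefore makes all the determinants nonzero.

*5) Memory sharing.* Given $M$, apply this code to a rational fraction $\lambda\le\min\{1,M/x\}$ of every file, and send the rest uncoded in round one. The rate is $m(1-\lambda\pi(x))$.

Optimizing over $x>M$ and $\lambda$ gives our first result.

**Theorem 1.** For all $n$, $m$, $M$ and every schedule,

$$
R^*(M,\mathbf L)\le R^{\rm lin}(M,\mathbf L)\le m\,\psi(M).
$$

□

## IV. Performance Analysis

We first record the shape of $\psi$. Let $\Psi(z)=1-z/e$ for $0\le z\le1$, and $\Psi(z)=1-e^{-1/z}$ for $z\ge1$.

**Lemma 1.** Let $x_0\ge0$ solve $\sum_iL_i/(x_0+L_i)=1$. Then $\psi$ is affine on $[0,x_0]$ and equals $1-\pi$ on $[x_0,\infty)$. It is decreasing, and it is the lower convex envelope of $1-\pi$ on $[0,\infty)$. For $M>0$,

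$$
\frac{L}{M+L}\le\psi(M)\le\Psi(M/L)\le\min\Big\{1,\frac LM\Big\}, \tag{3}
$$

and the first inequality is strict if $b\ge2$. □

*Proof.* The function $a(x)=x\pi'(x)/\pi(x)=\sum_iL_i/(x+L_i)$ is decreasing. Hence $\pi(x)/x$ increases up to $x_0$ and decreases afterwards, which gives the two pieces.

The slope $-\psi'$ equals $\pi(x_0)/x_0$ before $x_0$ and $a(x)\pi(x)/x$ after it. It is positive and nonincreasing, so $\psi$ is decreasing and convex. Since $\psi\le1-\pi$, with equality at $0$ and on $[x_0,\infty)$, it is the envelope.

For (3), insert $e^{-L/x}\le\pi(x)\le x/(x+L)$ in (1). The upper bound on $\pi$ is strict for $x>0$ and $b\ge2$. ∎

For the two extreme schedules, Lemma 1 gives $\psi_{\rm batch}(M)=L/(M+L)$ and

$$
\psi_{\rm seq}(M)=
\begin{cases}
1-\dfrac{(L-1)^{L-1}}{L^L}\,M, & M\le L-1,\\[3mm]
1-\Big(\dfrac{M}{M+1}\Big)^{L}, & M\ge L-1.
\end{cases} \tag{4}
$$

We compare these with earlier results for fixed $L$ and $M$, letting $n\to\infty$ and then $m\to\infty$.

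The closed-form guarantee of [1] shares memory between the direct scheme and the delivery of the whole library at rate $m-M$. Both allow instantaneous decoding, since the latter can be completed in round one. Divided by $m$, this guarantee tends to $1-M/(4L)$ for $M\le2L$ and to $L/M$ otherwise.

The local coloring scheme of [1] may do better than its guarantee, but its placement is uncoded. With $N$ files, single requests and cached fraction $p$, the optimal rate under uncoded placement tends to $\frac{1-p}{p}(1-(1-p)^N)$ as $n\to\infty$ [3, Corollary 1]. Apply this to $m/L$ bundles of $L$ files. In our limit, every scheme with uncoded placement then has $R/m\ge\frac LM(1-e^{-M/L})$, even on the batch schedule.

Table I lists the values for two requests. At these points, our sequential scheme beats every batch scheme with uncoded placement.

**Table I.** Limit of $R/m$ for $L=2$.

| | $M=\frac12$ | $M=1$ | $M=2$ | $M=4$ |
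|---|---|---|---|---|
| Closed-form guarantee of [1] | 0.938 | 0.875 | 0.750 | 0.500 |
| Lower bound for uncoded placement, batch | 0.885 | 0.787 | 0.632 | 0.432 |
| Theorem 1, sequential | 0.875 | 0.750 | 0.556 | 0.360 |
| Theorem 1, batch | 0.800 | 0.667 | 0.500 | 0.333 |

## V. Converse and Optimality

Our main result is that, with many users, the product in (1) limits every linear code.

**Theorem 2.** For every schedule and $n\ge m^L$,

$$
R^{\rm lin}(M,\mathbf L)\ge(m-M)\,\psi(M)-\frac{6\,b\,m^3}{\sqrt{\lfloor n/m^L\rfloor}} .
$$

□

The idea is as follows. Suppose that a fraction $k$ of the library is unsent, and that each cache holds $xk$ files of information about it. If a fraction $k'$ remains after round $i$, then decoding uses up at least $L_ik'$ of this information on average. If the ratio $x$ cannot fall, we get $xk\ge(x+L_i)k'$, which is one factor of $\pi$.

The ratio could fall, because the server may leave unsent a part that is poorly cached. The proof therefore sorts the subspaces of the library by how well a group of users caches them. It then shows that a random subgroup sorts them in nearly the same way. This step uses the order of the rounds: the subgroups are chosen after the earlier transmissions are fixed.

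Combining Theorems 1 and 2 with the direct scheme gives the following.

**Theorem 3.** (a) For every schedule and $0<M<m$,

$$
(m-M)\psi(M)\le R^{\rm lin}_\infty(M,\mathbf L)\le\min\Big\{m\psi(M),\ \frac{L(m-M)}{M}\Big\}.
$$

The two bounds differ by at most $\min\{M,L\}$, and their ratio is at most $\min\{\frac{m}{m-M},\,1+2\sqrt{L/m}\}$. In particular, the ratio tends to one whenever $M/m\to0$ or $L/m\to0$.

(b) Fix $L\ge2$ and $M>0$, and let $m\to\infty$ with $n/m^{L+4}\to\infty$. The ratio of the optimal linear rates for the sequential and batch schedules tends to $(1+M/L)\psi_{\rm seq}(M)$, and

$$
1<\Big(1+\frac ML\Big)\psi_{\rm seq}(M)\le\frac{(e+1)^2}{4e}.
$$

The upper bound is approached as $L\to\infty$ with $M=(e-1)L/2$. □

Part of this loss can be proved without assuming linearity.

**Theorem 4.** Fix $L$ and $M$, and let $m\to\infty$ with $n\ge m^L$. For the sequential schedule and arbitrary codes,

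$$
\liminf\frac{R^*(M,\mathbf L)}{m}\ge
\begin{cases}
1-\dfrac{M}{2L-1}, & M\le L-\frac12,\\[3mm]
\dfrac{L}{2M+1}, & M\ge L-\frac12 .
\end{cases}
$$

□

Since $\psi_{\rm seq}(M)\le\min\{1,L/(M+1)\}$, our sequential scheme is within a factor of $2$ of optimal in this limit. For $0<M<L-1$, the bound strictly exceeds the achievable batch value $L/(M+L)$. At $M=(L-1)/2$, the ratio of these two values is $(3L-1)^2/(4L(2L-1))$, which tends to $9/8$ as $L$ grows.

## VI. Discussions

For fixed $L$ and $M$ in a large network, instantaneous decoding costs linear codes at most about $27\%$ in rate. Our sequential scheme does no coding across rounds. Its saving over $L$ separate uses of its one-round version comes from packets that were sent in one round and are needed again later. The code of Example 1 also does not depend on $L$. By (4), it is asymptotically optimal among linear codes after each of its first $M+1$ rounds.

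The results have three limitations. The bounds do not meet when $L$ and $M$ are both proportional to $m$. We do not know whether nonlinear codes can improve on the leading term $m\psi(M)$, even for $L=1$. Finally, the scheme uses exponentially many packets, and the converses need enough users for every request history to occur. The price of instantaneous decoding in small networks remains open.

## Appendix A: Proof of Theorem 2

Fix a linear code with error probability below $1/2$. Let $V=\mathbb F^{mB}$ be the space of libraries, and let $V_D$ be the subspace on which the files in $D$ vanish. For given requests, put $K_i=\ker X^i$, with $K_0=V$. Then

$$
K_i\cap\ker Z_u\subseteq V_{D_{u,i}} . \tag{5}
$$

Otherwise, given the user's observations, the requested files would be uniform on a coset of a nonzero subspace, and the error probability would be at least $1/2$.

### 1) Profiles

For a subspace $S\subseteq V$ and a nonempty set $P$ of users, define

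$$
d(S)=\frac{\dim S}{mB},\qquad c_u(S)=\frac{\dim Z_u(S)}{B},\qquad c_P=\frac1{|P|}\sum_{u\in P}c_u .
$$

Both $c_u(S)$ and $md(S)-c_u(S)=md(S\cap\ker Z_u)$ are nondecreasing in $S$. The function $d$ is modular and $c_u$ is submodular. Hence, for every real $x$, the function $F_{P,x}=x\,d-c_P$ is supermodular:

$$
F_{P,x}(S+T)+F_{P,x}(S\cap T)\ge F_{P,x}(S)+F_{P,x}(T).
$$

The sum of two maximizers is therefore a maximizer. Among the subspaces of a given space $K$, let $S_{P,K}(x)$ be the largest maximizer of $F_{P,x}$, and let $N_{P,K}(x)$ be the maximum value. This is the construction behind the Harder–Narasimhan filtration [19] and the principal partition [20].

The *profile* of $(P,K)$ is the pair of functions

$$
k(x)=d(S_{P,K}(x)),\qquad c(x)=c_P(S_{P,K}(x)).
$$

We have $S_{P,K}(x)=0$ for $x<0$ and $S_{P,K}(x)=K$ for $x\ge m$. The function $N_{P,K}$ is a maximum of finitely many affine functions, and $k$ is its right derivative. Thus $dk$ is a nonnegative measure on $[0,m]$ of mass $d(K)$, and

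$$
c(x)=xk(x)-N_{P,K}(x)=\int_{[0,x]}y\,dk(y). \tag{6}
$$

### 2) Splitting a set of users

The next lemma combines Topkis's monotonicity argument [21] with the replace-one argument of algorithmic stability [22].

**Lemma 2.** Fix $K$ and $P$, and let $s$ divide $|P|$. There is a partition of $P$ into parts $Q$ of size $s$ for which the nonnegative function

$$
\epsilon(x)=\operatorname{avg}_Q N_{Q,K}(x)-N_{P,K}(x)
$$

satisfies $\int_0^\infty\epsilon(x)\,dx\le m^2/s$. □

*Proof.* We omit $K$ from the notation. For any partition, $F_{P,x}$ is the average of the $F_{Q,x}$. Hence $\epsilon\ge0$, with equality for $x\ge m$. The case $s=|P|$ is trivial, so let $s<|P|$ and put $\delta=m/s$.

Let $|Q|=s$, and let $Q'$ equal $Q$ or be obtained from it by replacing a user $u$ with a user $w$. We claim that

$$
S_{Q'}(x-\delta)\subseteq S_Q(x). \tag{7}
$$

Write $F=F_{Q,x}$ and $F'=F_{Q',x-\delta}$, with largest maximizers $S$ and $S'$. The difference $F-F'$ is either $\delta d$ or $(md-c_u+c_w)/s$, so it is nondecreasing under inclusion. Therefore

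$$
F(S+S')-F(S)\ge F'(S+S')-F'(S)\ge F'(S')-F'(S\cap S')\ge0 .
$$

So $S+S'$ maximizes $F$, which proves (7).

Now choose $Q$, $u\in Q$ and $w\in P\setminus Q$ uniformly at random, and let $Q'$ be $Q$ with $u$ replaced by $w$. The pair $(Q',u)$ has the same law as $(Q,w)$. By (7),

$$
\mathbb E\,c_Q(S_Q(x))=\mathbb E\,c_u(S_Q(x))\ge\mathbb E\,c_u(S_{Q'}(x-\delta))=\mathbb E\,c_{P\setminus Q}(S_Q(x-\delta)).
$$

Also by (7), $c_Q(S_Q(x))\ge c_Q(S_Q(x-\delta))$. Put $\bar k(x)=\mathbb E\,d(S_Q(x))$. Since $c_P$ is a fixed convex combination of $c_Q$ and $c_{P\setminus Q}$,

$$
\mathbb E\,c_Q(S_Q(x))\ge\mathbb E\,c_P(S_Q(x-\delta))\ge(x-\delta)\bar k(x-\delta)-N_P(x-\delta).
$$

As $N_P$ is nondecreasing, it follows that

$$
\mathbb E\,N_Q(x)-N_P(x)\le x\bar k(x)-(x-\delta)\bar k(x-\delta).
$$

The function $\bar k$ vanishes on negative arguments, so the right side integrates over $[0,m]$ to $\int_{m-\delta}^m x\bar k(x)\,dx\le m\delta$. Each part of a uniformly random partition is distributed as $Q$. Hence some partition satisfies the bound. ∎

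### 3) One round

**Lemma 3.** Suppose that the vectors of $K$ vanish outside a set of $m'\le m$ files. Let $P$ be partitioned into equal parts $P_D$, indexed by the $\ell$-subsets $D$ of these files, and define $\epsilon$ for this partition as in Lemma 2. Let $K'\subseteq K$ satisfy $K'\cap\ker Z_u\subseteq V_D$ for all $D$ and $u\in P_D$.

Let $(k,c)$ be the profile of $(P,K)$, and let $(k^+,c^+)$ be the average of the profiles of the pairs $(P_D,K'\cap V_D)$. Then, for $x\ge0$ and $\eta>0$,

$$
c^+(x)+\ell\,k^+(x)\le c(x+\eta)+\frac{2m}{\eta}\,\epsilon(x+\eta).
$$

□

*Proof.* Put

$$
S=S_{P,K}(x+\eta),\qquad T=S\cap K',\qquad S_D=S_{P_D,\,K'\cap V_D}(x).
$$

For $u\in P_D$, the map $Z_u$ has the same kernel on $T$ as on $T\cap V_D$. By rank–nullity,

$$
c_u(T)=c_u(T\cap V_D)+\frac{\dim W_D(T)}{B},
$$

where $W_D(T)$ is the projection of $T$ onto the files in $D$. Han's inequality [23], applied to a uniform vector in $T$, gives

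$$
\operatorname{avg}_D\dim W_D(T)\ge\frac{\ell}{m'}\dim T\ge\ell B\,d(T).
$$

Since $S\cap S_D\subseteq T\cap V_D\subseteq T\subseteq S$, averaging over the users yields

$$
c(x+\eta)=c_P(S)\ge\operatorname{avg}_D\big[c_{P_D}(S\cap S_D)+\ell\,d(S\cap S_D)\big]. \tag{8}
$$

It remains to replace $S\cap S_D$ by $S_D$. Let

$$
\Delta_D=d(S_D)-d(S\cap S_D)=d(S+S_D)-d(S).
$$

By supermodularity and the optimality of $S_D$,

$$
F_{P_D,x}(S+S_D)-F_{P_D,x}(S)\ge F_{P_D,x}(S_D)-F_{P_D,x}(S\cap S_D)\ge0 .
$$

As $S+S_D\subseteq K$, we get

$$
N_{P_D,K}(x+\eta)\ge F_{P_D,x+\eta}(S+S_D)\ge F_{P_D,x+\eta}(S)+\eta\Delta_D .
$$

Averaging gives $\eta\operatorname{avg}_D\Delta_D\le\epsilon(x+\eta)$. Finally, the replacement increases the bracket in (8) by at most $(m+\ell)\Delta_D\le2m\Delta_D$. ∎

### 4) Choosing the requests

A *history* of length $i$ is a sequence $h=(D_1,\dots,D_i)$ of disjoint sets of sizes $L_1,\dots,L_i$. Write $V_h=V_{D_1\cup\dots\cup D_i}$. There are at most $m^L$ histories of length $b$. Put $s=\lfloor n/m^L\rfloor$, and take a set $P_\emptyset$ of users whose size is $s$ times their number. Fix the requests of all other users arbitrarily.

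Suppose that the first $i-1$ rounds have been chosen, and that they divide $P_\emptyset$ into equal sets $P_h$, one for each history of length $i-1$. The space $K_{i-1}$ is then fixed, because it cannot depend on later requests.

Apply Lemma 2 to each pair $(P_h,K_{i-1}\cap V_h)$, with one part $P_{h,D}$ for each admissible next request $D$. Let the users of $P_{h,D}$ request $D$. Every part has at least $s$ users.

Let $(k_i,c_i)$ be the average of the profiles of $(P_h,K_i\cap V_h)$ over the histories of length $i$. For $h$ of length $i-1$, property (5) lets us apply Lemma 3 with $K=K_{i-1}\cap V_h$ and $K'=K_i\cap V_h$. Averaging over $h$ gives

$$
c_i(x)+L_ik_i(x)\le c_{i-1}(x+\eta)+\frac{2m}{\eta}\epsilon_i(x+\eta), \tag{9}
$$

where $\epsilon_i\ge0$ and $\int_0^\infty\epsilon_i\le m^2/s$.

### 5) Combining the rounds

Let $\pi_i(y)=\prod_{r>i}y/(y+L_r)$, with $\pi_b=1$. For $1\le i\le b$ and $x\in[0,m]$, define

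$$
q_i(x)=\sup_{y>x}\frac{\pi_i(y)}{y+L_i}=\sup_{y>x}\frac{\pi_{i-1}(y)}{y},\qquad
\chi_i(x)=\Big(1-\frac xm\Big)q_i(x).
$$

Put $G_{i-1}(x)=x\chi_i(x)$ and $G_b(x)=1-x/m$. By (1), $G_0(x)=(1-x/m)(1-\psi(x))$. Moreover,

$$
G_i(x)\le(x+L_i)\chi_i(x). \tag{10}
$$

This is an equality for $i=b$. For $i<b$, it follows from $x/y\le(x+L_i)/(y+L_i)$ for $y>x$.

The function $\pi_i$ is nondecreasing and at most one, so $\pi_i(y)/(y+L_i)$ has derivative at least $-1$. Hence $q_i$ is nonincreasing and $1$-Lipschitz, with values in $[0,1]$. It follows that $0\le-\chi_i'\le2$ almost everywhere. Also $\chi_i(m)=0$.

Multiply (9) by $-\chi_i'$ and integrate over $[0,m]$. By (6) and integration by parts, the left side becomes $\int(x+L_i)\chi_i\,dk_i$. In the same way, $\int_0^m c_{i-1}(-\chi_i')\,dx=\int G_{i-1}\,dk_{i-1}$. Since $c_{i-1}$ is nondecreasing with values in $[0,m]$, shifting its argument by $\eta$ adds at most $2m\eta$. Using (10) and choosing $\eta=m/\sqrt s$, we obtain

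$$
\int G_i\,dk_i-\int G_{i-1}\,dk_{i-1}\le2m\eta+\frac{4m^3}{s\eta}=\frac{6m^2}{\sqrt s}. \tag{11}
$$

Let $\bar M=c_{P_\emptyset}(V)\le M$. By (6), $dk_0$ is a probability measure with mean $\bar M$. If user $u$ has final history $h$, then (5) gives $K_b\cap\ker Z_u\subseteq V_h$. Hence

$$
\int G_b\,dk_b=k_b(m)-\frac{c_b(m)}{m}=\operatorname{avg}_{u\in P_\emptyset}d(K_b\cap\ker Z_u)\ge d(K_b)-\frac{\bar M}{m}.
$$

The rate $R$ of the code is at least $m(1-d(K_b))$. Summing (11) over the rounds gives

$$
R\ge m-\bar M-m\int G_0\,dk_0-\frac{6bm^3}{\sqrt s}
=\int(m-x)\psi(x)\,dk_0(x)-\frac{6bm^3}{\sqrt s}.
$$

On $[0,m]$, the function $(m-x)\psi(x)$ is a product of two nonnegative, decreasing, convex functions. It is therefore decreasing and convex. By Jensen's inequality, the last integral is at least $(m-M)\psi(M)$. ∎

## Appendix B: Proof of Theorem 3

(a) The lower bound is Theorem 2 with $n\to\infty$, and the first upper bound is Theorem 1. The linear single-request scheme of [3] has rate at most $(m-M)/M$ for every $n$ [4, Eq. (20)]. Using it $L$ times gives the second upper bound.

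By (3), the difference of the bounds is at most $M\psi(M)\le\min\{M,L\}$, and their ratio is at most

$$
1+\min\Big\{\frac{M}{m-M},\frac LM\Big\}.
$$

If $M\le m/2$, the minimum is at most the geometric mean of its two terms, which is at most $\sqrt{2L/m}$. Otherwise it is at most $2L/m$. Both values are at most $2\sqrt{L/m}$.

(b) The error term in Theorem 2 is $o(m)$, which gives the limit. It exceeds one by the strict inequality in Lemma 1.

With $z=M/L$, the limit is at most $(1+z)\Psi(z)$. On $[0,1]$, this is a parabola with maximum $(e+1)^2/(4e)$ at $z=(e-1)/2$. For $z\ge1$, its derivative is $1-e^{-v}(1+v+v^2)$ with $v=1/z\le1$, which is nonpositive. Finally, for fixed $z<1$, (4) gives $\psi_{\rm seq}(zL)\to1-z/e$ as $L\to\infty$. ∎

## Appendix C: Proof of Theorem 4

Entropies are measured in files. For each $m$, take a code with rate at most $R^*+1$. By Fano's inequality, we may choose it so that $H(W_f\mid Z_u,X^i)\le1/m$ whenever $u$ requests $f$ in round $i$.

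Select $m!/(m-L)!\le n$ users. Assign to them, by a uniformly random bijection, all sequences of $L$ distinct files. Fix the requests of the other users. Every entropy below is computed for fixed requests, and $\mathbb E$ averages over the random choices.

For a uniformly chosen selected user $u$, with first $i$ requests $h$, put

$$
k_i=\mathbb E\,H(W\mid X^i,W_h),\qquad c_i=\mathbb E\,H(Z_u\mid X^i,W_h).
$$

Then $k_0=m$ and $c_0\le M$, and the rate is at least $m-L-k_L$.

### 1) Decoding uses up the cache

Let $h$ now denote the first $i-1$ requests of $u$, and let $f$ be its next request. Then

$$
H(Z_u\mid X^{i-1},W_h)\ge H(Z_u\mid X^i,W_h)\ge H(W_f\mid X^i,W_h)+H(Z_u\mid X^i,W_h,W_f)-\frac1m .
$$

Given the assignment and $h$, the file $f$ is uniform outside $h$. By subadditivity, the first term on the right averages to at least $k_i/m$. Thus

$$
c_i\le c_{i-1}-\frac{k_i}{m}+\frac1m . \tag{12}
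$$

### 2) The cost of a round

We use an alternating chain of caches and files, as in [4, Lemma 2], conditioned on the earlier rounds.

Condition on all requests before round $i$ and on $h$. This fixes the map $C=(X^{i-1},W_h)$ and the set $P_h$ of selected users with history $h$. Order the files outside $h$ at random as $f_1,f_2,\dots$. Choose $u_l$ uniformly among the members of $P_h$ whose next request is $f_l$.

The conditional law of the assignment is invariant under permutations of $P_h$. Hence $(u_l)$ is a uniform sequence of distinct members of $P_h$, independent of $(f_l)$.

Let $C_0=C$ and $C_l=(C_{l-1},Z_{u_l},W_{f_l})$. Averaging over all choices, define

$$
z_l=\mathbb E\,H(Z_{u_l}\mid C_{l-1})\le c_{i-1},\qquad y_l=\mathbb E\,H(W\mid C_l),
$$

so that $y_0=k_{i-1}$. Fix $j\le m-L$. Expand $H(W\mid C,X_i)$ along $Z_{u_1},W_{f_1},\dots,Z_{u_j},W_{f_j}$. Each file contributes at most $1/m$, so

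$$
k_i\le\sum_{l=1}^jz_l+y_j+1 .
$$

By the independence above, $f_l$ is uniform among the files not yet listed, even given $u_1,\dots,u_l$. There are at most $m-l+1$ such files. Subadditivity gives

$$
y_l\le\frac{m-l}{m-l+1}\,(y_{l-1}-z_l).
$$

Iterating this inequality and substituting, we get

$$
k_i-1\le\frac{m-j}{m}k_{i-1}+\sum_{l=1}^j\frac{j-l+1}{m-l+1}z_l
\le\frac{m-j}{m}k_{i-1}+\frac{j(j+1)}{2m-j+1}\,c_{i-1}. \tag{13}
$$

The last step uses the concavity of $r\mapsto r/(m-j+r)$ on $r=1,\dots,j$.

### 3) Solving the recursion

Pass to a subsequence of $m$ that attains the lower limit in the theorem and along which $k_i/m\to\kappa_i$ and $c_i\to\bar c_i$ for all $i$. By (12), $0\le\bar c_i\le M-\kappa_1-\dots-\kappa_i$. Define

$$
t_{-1}=\sqrt{M+1},\qquad t_i=\sqrt{M-\kappa_1-\dots-\kappa_i}\quad(0\le i\le L).
$$

Then $\kappa_i=t_{i-1}^2-t_i^2$ for $0\le i\le L$. Taking $j=\lfloor\theta m\rfloor$ in (13) gives

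$$
\kappa_i\le(1-\theta)\kappa_{i-1}+\frac{\theta^2}{2-\theta}\,t_{i-1}^2,\qquad0\le\theta<1. \tag{14}
$$

We claim that the decrements $t_{i-1}-t_i$ are nonincreasing in $i$. For $1\le i\le L$, put $t=t_{i-1}$ and $\delta=t_{i-2}-t_{i-1}$. If $\delta\ge t$, then $t_{i-1}-t_i\le\delta$ trivially. Otherwise take $\theta=2\delta/(t+\delta)$ in (14). Since $\kappa_{i-1}=\delta(2t+\delta)$, this gives

$$
\kappa_i\le\frac{\delta\,[(t-\delta)(2t+\delta)+2t\delta]}{t+\delta}=\delta(2t-\delta).
$$

Thus $t_i\ge t-\delta$, which proves the claim.

Now let $\delta=t_{L-1}-t_L$ and $\delta_0=\sqrt{M+1}-\sqrt M$. By the claim, $\delta\le\delta_0$ and $t_L\le\sqrt M-L\delta$. Therefore

$$
\kappa_L=\delta(2t_L+\delta)\le2\delta\sqrt M-(2L-1)\delta^2\le\frac{M}{2L-1}.
$$

The lower limit of $R^*/m$ is at least $1-\kappa_L$, so the first bound follows.

If $M\ge L-\frac12$, then $\delta_0\le1/(2\sqrt M)\le\sqrt M/(2L-1)$, so the quadratic above is increasing on $[0,\delta_0]$. Using $2\delta_0\sqrt M+\delta_0^2=1$, we conclude that

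$$
1-\kappa_L\ge2L\delta_0^2=\frac{2L}{(\sqrt{M+1}+\sqrt M)^2}\ge\frac{L}{2M+1}.
$$

∎
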